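# The Cost of Continuity in $\ell_p$-Regularized Least Squares $(0<p<1)$ and a Subspace of $\ell_p$ That Is Not an Absolute Retract

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of $\ell_p$-regularized least squares jump when $0<p<1$. We ask whether the jumps can be removed by accepting approximate solutions. With $d$ observations and an unrestricted finite number of regressors, consider rules that are continuous in the data and fit as well as the $\ell_p$-constrained optimum. The worst-case factor by which they must exceed the budget is exactly $d^{1-p}$, and the Lasso attains it. With infinitely many regressors, no such rule need exist: a continuous linear map from $\ell_p$ onto an infinite-dimensional $q$-Banach space, $q>p$, has no continuous right inverse. Thus the Bartle–Graves theorem fails for quasi-Banach spaces. Our main result is that the obstruction can lie in the solution set itself. For every $0<p<1$, there is a countable system of linear equations whose solution space in $\ell_p$ is not an absolute retract. This separable quasi-Banach space is not admissible in the sense of Klee and is not homeomorphic to Hilbert space. The proof uses theorems of Dranishnikov and of Edwards and Walsh from dimension theory.

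## I. Introduction

Consider the linear model
$$y=X\beta_o+v\in\mathbb R^d,\qquad X\beta:=\sum_{i=1}^n\beta_ix_i ,$$
with regressors $x_i\in\mathbb R^d$ and noise $v$. Throughout, $0<p<1$ is fixed. Put $\varphi(\beta):=\frac12\|X\beta-y\|_2^2$ and $F_p(\beta):=\frac1p\|\beta\|_p^p$. The constrained and penalized problems are
$$(\mathcal P_c^p)\quad\text{minimize }\varphi(\beta)\ \text{ subject to }F_p(\beta)\le c,$$
$$(\mathcal L_\lambda^p)\quad\text{minimize }f_\lambda(\beta):=\varphi(\beta)+\lambda F_p(\beta).$$

The corresponding problem for $p=1$ is the Lasso, which has a continuous solution path [2]. Yukawa and Amari [1] sought a counterpart of this path for $p<1$. They showed that both global solution paths can jump, and they obtained continuous curves by passing from minimizers to critical points. The solutions also jump as functions of $y$, which Fan and Li [3] identified as a defect of the $\ell_p$ penalty. A critical point can be far from optimal, so it is natural to ask how much optimality a continuous rule can keep.

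In the noiseless limit this is a question about continuous right inverses. By the Bartle–Graves theorem [4], every continuous linear surjection between Banach spaces has one. Cabello Sánchez [5] asks whether the same holds for quasi-Banach spaces, and regards this as perhaps the most important question on their general topology.

A continuous right inverse makes the null space a retract of the domain, which leads to an older question. All separable infinite-dimensional Banach spaces are homeomorphic to $\ell_2$ [6]. Banach spaces are absolute retracts [7]. They are also *admissible* in the sense of Klee [8]: on each compact set, the identity is a uniform limit of continuous maps into finite-dimensional subspaces. Cauty [9] constructed a metric linear space that is not an absolute retract (see also [10]). His construction does not provide a quasi-norm. To our knowledge, it has remained open whether any of these three properties can fail in a separable infinite-dimensional quasi-Banach space.

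The paper has three parts. In the first, we determine the cost of continuity for finite designs with $d$ observations. It is the factor $d^{1-p}$, and no continuous rule has a better worst-case guarantee than the Lasso (Theorem 1).

In the second, we allow infinitely many regressors and answer the question of [5] in the negative. Every infinite-dimensional quasi-Banach space is the target of a quotient map with no continuous right inverse (Theorem 2).

In the third, we prove the main result: all three properties above fail for a closed subspace of $\ell_p$ (Theorem 3 and Corollary 2). The subspace is the null space of an infinite design. For that design, no continuous map sends arbitrary coefficient vectors to ordinary least squares (OLS) solutions while leaving the OLS solutions fixed.

The first two parts use topological arguments of a kind familiar from nonlinear widths [11]. The third follows Cauty in starting from Dranishnikov's compactum [12], and it uses the standard lifting argument for cell-like maps [15]. The new ingredients are linear equations that force a solution to be sparse at every scale of that compactum, and an induction from fine scales to coarse ones.

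## II. Finite Designs

### A. The Exact Cost of Continuity

**Definition 1.** A *continuous $R$-approximation* of $(\mathcal P_c^p)$ is a continuous map $\hat\beta:\mathbb R^d\times(0,\infty)\to\mathbb R^n$ such that, for all $(y,c)$,
$$\varphi(\hat\beta(y,c))\le\min_{F_p(\beta)\le c}\varphi(\beta),\qquad F_p(\hat\beta(y,c))\le Rc .$$
Let $R_p(X)$ be the infimum of the possible values of $R$.

**Theorem 1 (Cost of continuity).** *For every $d\ge1$, the supremum of $R_p(X)$ over all finite designs with $d$ observations is $d^{1-p}$. For every such design, a suitable choice of Lasso solutions is a continuous $d^{1-p}$-approximation.*

The designs in the lower bound have exponentially many regressors. The following example shows that the cost comes from the dependence on $y$.

**Example 1 (A single response).** Fix $y$ and $\varepsilon>0$. Let $\beta^k$ solve $(\mathcal P_c^p)$ for $c=c_k:=(1+\varepsilon)^k$, $k\in\mathbb Z$. As $c$ runs through $[c_k,c_{k+1}]$, move linearly from $\beta^{k+1}$ to $\beta^{k+2}$. Since $\varphi$ is convex, this continuous path fits at least as well as the optimum. It satisfies $F_p\le2^{1-p}(1+\varepsilon)^2c$ for every $d$.

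### B. Proof of Theorem 1

**Lemma 1.** *Let $n\ge d$, $\|x_i\|_2\le1$, and $0\le\kappa<1$. Suppose that $\hat\beta$ is continuous on the unit sphere of $\mathbb R^d$ and satisfies $\|X\hat\beta(y)-y\|_2\le\kappa$ there. Then $\|\hat\beta(y)\|_p^p\ge(1-\kappa)^pd^{1-p}$ for some unit vector $y$.*

*Proof:* Put $s_i(y):=(\hat\beta_i(y)\langle x_i,y\rangle)_+$. Then $s_i\le|\hat\beta_i|$ and $\sum_is_i\ge1-\kappa$. Let $t(y)$ be the $d$th largest of the $s_i(y)$.

Suppose that $\max_is_i>t$ everywhere. The map
$$h(y):=\sum_i(s_i(y)-t(y))_+\operatorname{sgn}(\hat\beta_i(y))\,x_i$$
is continuous and satisfies $\langle h(y),y\rangle>0$. Hence $h/\|h\|_2$ is homotopic to the identity of the sphere and is surjective. However, its values lie in finitely many subspaces of dimension at most $d-1$, a contradiction.

At some $y$, therefore, the $d$ largest $s_i$ all equal $t>0$. At this point
$$\sum_is_i^p\ge\max\{dt^p,(1-\kappa)t^{p-1}\}\ge(dt^p)^{1-p}\big((1-\kappa)t^{p-1}\big)^p=(1-\kappa)^pd^{1-p}.\qquad\square$$

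*Lower bound.* Let the $x_i$ form a $\delta$-net of the unit sphere, with $\delta<1$. Approximating successive residuals by multiples of net points expresses any unit vector as $\sum_{k\ge0}t_kx_{i_k}$ with $0\le t_k\le\delta^k$. Thus, for $pc=(1-\delta^p)^{-1}$, the optimal residual vanishes on the whole sphere. Lemma 1 with $\kappa=0$ gives $R_p(X)\ge(1-\delta^p)d^{1-p}$. Now let $\delta\to0$.

*Upper bound.* We may assume $X\ne0$. Let $B:=\operatorname{conv}\{\pm x_i\}$ and $t:=(pc)^{1/p}$. The Euclidean projection $u$ of $y$ onto $tB$ is continuous in $(y,c)$. Since $\|\beta\|_1\le\|\beta\|_p$, it fits at least as well as the solution of $(\mathcal P_c^p)$.

Triangulate the relative boundary of $B$ without new vertices, and assign one signed regressor to each vertex. The coordinates of $u$ in the cone over a simplex define a continuous $\hat\beta$. It has at most $d$ nonzero entries and satisfies $X\hat\beta=u$ and $\|\hat\beta\|_1\le t$. It is therefore a Lasso solution, and $\|\hat\beta\|_p^p\le d^{1-p}t^p$. $\square$

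**Remark 1 (The penalized problem).** Take the net design and the value of $c$ used in the lower bound. If $f_\lambda(\hat\beta)\le R\min f_\lambda$ on the sphere, then $F_p(\hat\beta)\le Rc$ and the residual is at most $(2R\lambda c)^{1/2}$. By Lemma 1, every fixed $R<d^{1-p}$ is impossible for a continuous $\hat\beta$ once $\delta$ and $\lambda$ are small.

## III. Infinite Designs and the Bartle–Graves Theorem

A *$q$-Banach space*, $0<q\le1$, is a complete quasi-normed space in which $\|\cdot\|^q$ is subadditive.

**Fact 1 ([16]).** Every quasi-Banach space is, after an equivalent renorming, a $q$-Banach space for some $q$. For $p\le q$, every $q$-Banach space is a quotient of $\ell_p(\Gamma)$ for some set $\Gamma$. In the separable case, $\Gamma$ can be taken countable.

**Theorem 2 (No continuous right inverse).** *Let $0<p<q\le1$, let $Y$ be an infinite-dimensional $q$-Banach space, and let $X:\ell_p(\Gamma)\to Y$ be a continuous linear surjection. Then there is a compact subset of $Y$ on which $X$ has no continuous right inverse.*

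*Proof:* Put $\alpha:=1/p-1/q>0$. The images of the unit vectors are bounded by a constant $C$, so $\|X\gamma\|\le C\|\gamma\|_q$.

Let $S_d$ be the unit sphere of a $d$-dimensional subspace of $Y$, $d\ge2$. Let $\sigma$ be a continuous right inverse on $S_d$, and put $\gamma(y):=\sigma(y)-\sigma(-y)$. The range of $\gamma$ is compact, so only countably many coordinates occur in it. Assign distinct numbers $u_i\in[0,1]$ to them. Let $t(y)$ be the $d$th largest of the $|\gamma_i(y)|$. The map
$$y\mapsto\sum_i\operatorname{sgn}(\gamma_i(y))\,(|\gamma_i(y)|-t(y))_+\,(1,u_i,\dots,u_i^{d-2})\in\mathbb R^{d-1}$$
has at most $d-1$ nonzero terms at each point, and it is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $y$. Any $d-1$ of the Vandermonde vectors are independent, so $\|\gamma(y)\|_\infty=t(y)\le d^{-1/p}\|\gamma(y)\|_p$. Consequently,
$$2=\|X\gamma(y)\|\le C\|\gamma(y)\|_q\le Cd^{-\alpha}\|\gamma(y)\|_p .$$
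Hence $\max_{S_d}\|\sigma\|_p\ge C'd^\alpha$, with $C'>0$ independent of $d$ and $\sigma$.

The set $\{0\}\cup\bigcup_dd^{-\alpha/2}S_d$ is compact. By rescaling, a continuous right inverse on it would take a value of quasi-norm at least $C'd^{\alpha/2}$ for every $d$. This is impossible on a compact set. $\square$

Fact 1 and Theorem 2 give the following statement, in which the "if" part is linear algebra.

**Corollary 1.** *Let $Y$ be a quasi-Banach space. Every continuous linear surjection from a quasi-Banach space onto $Y$ has a continuous right inverse if and only if $\dim Y<\infty$.*

The assumption $q>p$ in Theorem 2 cannot be dropped, even for targets other than $\ell_p$. See Example A.1 in the appendix.

## IV. A Solution Set That Is Not a Retract

### A. Main Result

**Theorem 3.** *For every $0<p<1$, there is a countable system of homogeneous linear equations, each involving finitely many unknowns, whose solution space $V\subset\ell_p$ has the following property. There are a compact set $K\subset V$ and $\varepsilon>0$ such that, for every finite $r$, no continuous maps $h:K\to\mathbb R^r$ and $G:h(K)\to V$ satisfy*
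$$\|G(h(\beta))-\beta\|_p\le\varepsilon\qquad\text{for all }\beta\in K.\tag{1}$$

**Corollary 2.** *The closed subspace $V$ of $\ell_p$ has the following properties.*

1. *It is not admissible.*
2. *No continuous map $T:\ell_p\to V$ satisfies $\sup_{\beta\in V}\|T(\beta)-\beta\|_p<\infty$. In particular, $V$ is not a retract of $\ell_p$.*
3. *It is not an absolute neighborhood retract, and hence not an absolute retract. It is not homeomorphic to $\ell_2$, or to any convex subset of a normed space.*

*Proof:* Item 1 is immediate.

For item 2, replace $T$ by $sT(\cdot/s)$ with $s$ small, so that $\|T(\beta)-\beta\|_p^p\le\varepsilon^p/2$ on $V$. Let $h_r$ keep the first $r$ coordinates and set the others to zero. Since $K$ is compact, $T\circ h_r\to T$ uniformly on $K$. This gives (1) for large $r$.

For item 3, embed $K$ in the Hilbert cube. If $V$ were an absolute neighborhood retract, the inclusion $K\to V$ would extend to a map $G$ on a neighborhood of $K$ in the cube. Truncation of the cube coordinates would again give (1). Finally, convex subsets of normed spaces are absolute retracts [7]. $\square$

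**Remark 2 (Meaning for least squares).** Scale the $i$th equation to have Euclidean norm $2^{-i}$. This gives a bounded design $X:\ell_p\to\ell_2$ with null space $V$. For $y=X\beta^*$, the set of OLS solutions is $\beta^*+V$. Consider the problem of finding the OLS solution nearest in $\ell_p$ to a prior guess. By item 2, any solver that is continuous in the guess and always returns an OLS solution must move some exact solutions arbitrarily far. It therefore has no approximation guarantee of any size.

The proof of Theorem 3 views an element of $V$ as a generalized measure on a compact space $M$ of infinite dimension. Because $p<1$, such a measure has a bounded number of heavy spots at each scale, and every heavy spot contains one at the next scale. Given (1), we can track the spots at a very fine scale continuously, using few points at a time. We then transfer the tracking to coarser scales, one scale at a time. At the coarsest scale it produces a cover that $M$ does not admit.

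### B. Continuous Sparsification of Measures

For compact metric spaces, $\dim$ denotes covering dimension and $\dim_{\mathbb Z}$ denotes integral cohomological dimension. We use only the following facts about the latter.

**Fact 2.**

(a) There is a compact metric space $M$ with $\dim M=\infty$ and $\dim_{\mathbb Z}M\le3$ [12].

(b) The dimension $\dim_{\mathbb Z}$ does not increase on closed subsets, is subadditive under products, and equals $1$ on $[0,1]$. A compact metric space that is a countable union of closed sets with $\dim_{\mathbb Z}\le m$ has $\dim_{\mathbb Z}\le m$ [14].

(c) If $\dim_{\mathbb Z}W\le m$, there are a compact set $Z\subset\mathbb R^{2m+1}$ and a continuous surjection $\pi:Z\to W$ with the following property. Every neighborhood $U\subset\mathbb R^{2m+1}$ of a fiber of $\pi$ contains a neighborhood of that fiber which is contractible in $U$.

Part (c) is the Edwards–Walsh resolution theorem [13], combined with the Menger–Nöbeling embedding theorem and the usual description of cell-like sets [15].

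Fix $M$ as in (a), with diameter at most $1$. For a signed measure $\nu$ on $M$, let $\|\nu\|_*$ be the supremum of $\int f\,d\nu$ over all $1$-Lipschitz $f$ with $|f|\le1$. In this norm the probability measures form a compact convex set $\mathcal P$.

**Lemma 2 (Sparsification).** *For all integers $N,D\ge1$ and all $\eta>0$, there is $\delta=\delta(N,D,\eta)>0$ with the following property. Let $A\subset M$ be finite. Let $L$ consist of the probability measures on $A$ that have at most $D$ atoms and are supported in a union of $N$ closed balls of radius $\delta$. Then there are a finite set $A'\subset M$ and a continuous map $S$ from $L$ to the probability measures on $A'$ such that*
$$\|S(\nu)-\nu\|_*\le\eta\quad\text{and}\quad S(\nu)\text{ has at most }N(8N+2)\text{ atoms}.$$

The essential points are that the bound on the atoms does not depend on $D$, and that $\delta$ does not depend on $A$.

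*Proof:* Let $W\subset\mathcal P$ be the compact set of measures with at most $N$ atoms. It is a countable union of sets of the form
$$\Big\{\sum_{i=1}^kt_i\delta_{z_i}\in\mathcal P:\ z_i\in B_i,\ t_i\ge1/s\Big\},\qquad k\le N,\ s\in\mathbb N,$$
where the $B_i$ are disjoint closed balls. Each such set is homeomorphic to a compact subset of $(M\times[0,1])^k$. By Fact 2(b), $\dim_{\mathbb Z}W\le4N$.

Take $Z\subset\mathbb R^{8N+1}$ and $\pi$ from Fact 2(c). By Dugundji's theorem [7], extend $\pi$ to a continuous map $\mathbb R^{8N+1}\to\mathcal P$. For $w\in W$ and $t>0$, put
$$U(w,t):=\{u\in\mathbb R^{8N+1}:\ \operatorname{dist}(u,Z)<t,\ \|\pi(u)-w\|_*<t\}.$$

*Step 1: uniform contractibility.* For each $t>0$ there is $t'\in(0,t)$ such that $U(w,t')$ is contractible in $U(w,t)$ for every $w\in W$.

Indeed, fix $w_0$. The sets $U(w_0,s)$ form a neighborhood base of the fiber $Z\cap\pi^{-1}(w_0)$. Hence $U(w_0,2s)$ is contractible in $U(w_0,t/2)$ for some $s<t/2$. If $\|w-w_0\|_*<s$, then $U(w,s)\subset U(w_0,2s)$ and $U(w_0,t/2)\subset U(w,t)$. Cover $W$ by finitely many such balls and let $t'$ be the smallest radius.

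*Step 2: lifting.* Set $t_D:=\eta/4$, then $t_{i-1}:=t_i'/2$ for $i=D,\dots,1$, and $\delta:=t_0/4$.

The set $L$ is a finite simplicial complex of dimension less than $D$, and each of its points is within $\delta$ of $W$. Subdivide it into simplices of diameter at most $\delta$. For each simplex $\sigma$, choose $w_\sigma\in W$ within $2\delta$ of all points of $\sigma$. If $\sigma'$ is a face of $\sigma$, then $\|w_\sigma-w_{\sigma'}\|_*\le t_0$.

We construct a continuous $H:L\to\mathbb R^{8N+1}$ with $H(\sigma)\subset U(w_\sigma,t_{\dim\sigma})$, by induction on skeleta. Send each vertex $v$ to a point of $Z\cap\pi^{-1}(w_v)$. If $\sigma$ has dimension $i\ge1$, its boundary is already mapped into $U(w_\sigma,2t_{i-1})=U(w_\sigma,t_i')$. Step 1 extends the map over $\sigma$ inside $U(w_\sigma,t_i)$.

*Step 3: interpolation.* Triangulate a cube containing $H(L)$ so finely that $\pi$ varies by at most $\eta/8$ on each simplex. For each vertex $u$, choose $w(u)\in W$ nearest to $\pi(u)$. Extend $u\mapsto w(u)$ affinely over the simplices, and let $S$ be its composition with $H$.

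Each $S(\nu)$ is a convex combination of at most $8N+2$ of the finitely many measures $w(u)$. This gives $A'$ and the bound on the atoms. If $\nu\in\sigma$ and $u$ is a vertex of a simplex containing $H(\nu)$, then $\|\pi(u)-w_\sigma\|_*\le3\eta/8$. Thus $\|w(u)-\nu\|_*\le3\eta/4+2\delta\le\eta$. Convexity of the norm completes the proof. $\square$

### C. Construction of the Equations

We need partitions of unity that are almost always $\{0,1\}$-valued. They come from the familiar device of cutting out balls of random radius (cf. [17]).

**Lemma 3.** *For every $\rho>0$, there are finite sets $A\subset M$ and $\Omega$, and continuous functions $\psi_{\omega,a}:M\to[0,1]$ for $\omega\in\Omega$ and $a\in A$, such that:*

1. *$\sum_a\psi_{\omega,a}=1$ for each $\omega$, and $\psi_{\omega,a}$ vanishes outside the ball of radius $\rho/2$ about $a$;*
2. *$|\Omega|^{-1}\sum_{\omega,a}\psi_{\omega,a}(z)^p\le2$ for every $z\in M$;*
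3. *for every $z\in M$, some $\psi_{\omega,a}(z)$ equals $1$.*

*Proof:* Let $A=\{a_1,\dots,a_m\}$ be a $\rho/4$-net. Divide $[\rho/4,\rho/2]$ into $2m^2$ consecutive intervals, indexed by $\Omega$. Let $k_\omega$ be the continuous function that is $1$ to the left of interval $\omega$, $0$ to its right, and linear on it. Put
$$\psi_{\omega,a_i}(z):=k_\omega(\operatorname{dist}(z,a_i))\prod_{l<i}\big(1-k_\omega(\operatorname{dist}(z,a_l))\big).$$
Item 1 follows by telescoping. For fixed $z$, all the factors lie in $\{0,1\}$ except for at most $m$ values of $\omega$. The sum $\sum_a\psi_{\omega,a}(z)^p$ is at most $m$ for those values and equals $1$ for the others. This gives items 2 and 3. $\square$

The construction has four steps, and their order matters.

*Step 1: constants.* For $j\ge1$ define
$$B_j:=2^{j+2},\qquad\tau_1:=\tfrac12,\qquad\tau_{j+1}:=\tfrac12\Big(\frac{\tau_j}{4B_{j+1}}\Big)^{1/(1-p)},$$
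$$N_j:=\lceil B_j(4/\tau_j)^p\rceil,\qquad D_j:=N_j(8N_j+2),\qquad\theta_j:=\frac{\tau_j}{4B_j^{1/p}}.$$
Also put $\varepsilon:=2^{-2-1/p}$. All these numbers depend only on $p$. The $\tau_j$ decrease, and $N_j\to\infty$.

*Step 2: scales.* The *multiplicity* of a cover is the largest number of members with a common point. Since $\dim M=\infty$, there is $\rho_0>0$ such that
$$M\text{ has no finite open cover of multiplicity}\le D_1\text{ by sets of diameter}\le4\rho_0.\tag{2}$$
Choose $\rho_1,\rho_2,\ldots>0$ successively so that
$$\rho_j\le\frac{\rho_{j-1}}2,\qquad3\rho_j\le\delta\Big(N_j,\ D_{j+1},\ \frac{\rho_{j-1}}{4D_{j+1}}\Big).\tag{3}$$

*Step 3: tests.* Let $\mathcal T_0:=\{1\}$. For $j\ge1$, take functions $\psi^j_{\omega,a}$ from Lemma 3 with $\rho=\rho_j$. Let $\mathcal T_j$ be the finite set of nonzero products $\chi\psi^j_{\omega,a}$ with $\chi\in\mathcal T_{j-1}$. Its members are the *tests of level $j$*. Such a test takes values in $[0,1]$, and its support $\operatorname{supp}\chi:=\{\chi\ne0\}$ has diameter at most $\rho_j$.

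*Step 4: coordinates.* Fix $j\ge1$ and put $\mathcal S_j:=\mathcal T_{j-1}\cup\mathcal T_j$. Apply Lemma 3 again to obtain a second family $\tilde\psi_{\omega,a}$, $\omega\in\tilde\Omega$. Define remainders $r_{\omega,\chi}$ by
$$\chi=\sum_a\chi(a)\tilde\psi_{\omega,a}+\theta_jr_{\omega,\chi},\qquad\chi\in\mathcal S_j,\ \omega\in\tilde\Omega.\tag{4}$$
By uniform continuity, we can take the radius of this second family so small that $|r_{\omega,\chi}|^p\le1/|\mathcal S_j|$ everywhere.

*Block $j$* is the finite list of all the functions $\tilde\psi_{\omega,a}$ and $r_{\omega,\chi}$, each multiplied by $(2^j|\tilde\Omega|)^{-1/p}$. At every point of $M$, the $p$th powers of their absolute values sum to at most $3\cdot2^{-j}$.

Let $f_1,f_2,\dots$ list the blocks in order. The map $e(z):=(f_i(z))_i$ is continuous from $M$ to $\ell_p$, and $\|e(z)\|_p^p\le3$. Define
$$V:=\Big\{\beta\in\ell_p:\ \sum_ic_i\beta_i=0\text{ for every finite relation }\sum_ic_if_i\equiv0\Big\},\qquad K:=e(M).$$
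The space of finite relations has a countable basis, which is the required system of equations. The set $K$ is compact and contained in $V$.

For $\beta\in V$, the formula $\langle\beta,\sum_ic_if_i\rangle:=\sum_ic_i\beta_i$ defines a linear functional on the span of the $f_i$. By (4), this span contains every test $\chi$. The number $\langle\beta,\chi\rangle$ is linear and continuous in $\beta$, and $\langle e(z),\chi\rangle=\chi(z)$.

### D. Sparsity at Every Scale

**Lemma 4.** *For $\beta\in V$ and $j\ge1$, there is a finitely supported signed measure $\nu=\sum_a\nu_a\delta_a$ such that*
$$\sum_a|\nu_a|^p\le2^j\|\beta\|_p^p,\qquad\Big|\langle\beta,\chi\rangle-\int\chi\,d\nu\Big|\le\theta_j2^{j/p}\|\beta\|_p\quad(\chi\in\mathcal S_j).$$
*If $\|\beta\|_p^p\le4$, the two right-hand sides are at most $B_j$ and $\tau_j/4$.*

*Proof:* Averaging over $\tilde\Omega$ in block $j$ gives an $\omega$ with
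$$\sum_a|\langle\beta,\tilde\psi_{\omega,a}\rangle|^p+\sum_{\chi\in\mathcal S_j}|\langle\beta,r_{\omega,\chi}\rangle|^p\le2^j\|\beta\|_p^p .$$
Put $\nu_a:=\langle\beta,\tilde\psi_{\omega,a}\rangle$ and apply $\langle\beta,\cdot\rangle$ to (4). $\square$

Call a test $\chi$ of level $j$ *heavy* for $\beta$ if $|\langle\beta,\chi\rangle|\ge\tau_j$. Call it *active* if $|\langle\beta,\chi\rangle|>\tau_j/2$.

**Lemma 5 (Heavy tests).** *Let $\beta\in V$, $\|\beta\|_p^p\le4$, and $j\ge1$.*

1. *There is a set $C_j(\beta)\subset M$ of at most $N_j$ points such that the support of each active test of level $j$ lies in a closed ball of radius $2\rho_j$ about one of them.*
2. *For every heavy test $\chi$ of level $j$, there is a heavy test $\chi'$ of level $j+1$ with $\operatorname{supp}\chi'\subset\operatorname{supp}\chi$.*
3. *If $\|\beta-e(z)\|_p\le\varepsilon$, some heavy test of level $1$ has $z$ in its support.*

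*Proof:* 1) Take $\nu$ from Lemma 4 at level $j$. An active test satisfies $|\int\chi\,d\nu|>\tau_j/4$, so
$$\sum_{a\in\operatorname{supp}\chi}|\nu_a|^p>(\tau_j/4)^p .$$
Hence a family of active tests with pairwise disjoint supports has at most $N_j$ members. Take a maximal such family and choose one point in each support. The support of every active test meets one of these supports, which proves item 1.

2) Take $\nu$ from Lemma 4 at level $j+1$. Then $|\int\chi\,d\nu|\ge\tau_j/2$. Put $m_{\omega,a}:=\int\chi\psi^{j+1}_{\omega,a}\,d\nu$. By subadditivity of $t^p$ and Lemma 3.2, the average over $\omega$ of $\sum_a|m_{\omega,a}|^p$ is at most $2B_{j+1}$. Fix an $\omega$ for which the sum obeys this bound. Since $\sum_am_{\omega,a}=\int\chi\,d\nu$,
$$\frac{\tau_j}2\le\sum_a|m_{\omega,a}|\le2B_{j+1}\max_a|m_{\omega,a}|^{1-p}.$$
Thus $|m_{\omega,a}|\ge2\tau_{j+1}$ for some $a$. This is the step that needs $p<1$. By Lemma 4, the test $\chi':=\chi\psi^{j+1}_{\omega,a}$ is heavy.

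3) By Lemma 3.3, some $\chi\in\mathcal T_1$ has $\chi(z)=1$. Apply Lemma 4 at level $1$ to $\beta-e(z)$. The resulting measure has $\sum_a|\nu_a|\le2^{1/p}\varepsilon$. Hence
$$|\langle\beta,\chi\rangle-1|\le(1+\theta_1)2^{1/p}\varepsilon\le\tfrac12.\qquad\square$$

### E. Proof of Theorem 3

Suppose that $h$ and $G$ satisfy (1), and put $g:=G\circ h\circ e:M\to V$. Every value of $G$ has $\|\cdot\|_p^p\le3+\varepsilon^p\le4$. By Lemma 5.2 and 5.3, each $g(z)$ has a heavy test at every level.

A *tracker of level $j$* is a finite set $A_j\subset M$ with continuous functions $w_a:M\to[0,1]$, $a\in A_j$, such that for every $z\in M$:

- (T1) at most $D_j$ of the numbers $w_a(z)$ are nonzero;
- (T2) for each test $\chi$ of level $j$ that is heavy for $g(z)$, some $a\in A_j$ satisfies $w_a(z)=1$ and $\operatorname{dist}(a,\operatorname{supp}\chi)\le\rho_{j-1}$.

*Step 1: a tracker exists at some level.* Choose $J$ with $8N_J+2\ge r+1$. The compact set $h(K)\subset\mathbb R^r$ has arbitrarily fine finite covers by nonempty relatively open sets, with multiplicity at most $r+1$. Choose one so fine that each function $\langle G(\cdot),\chi\rangle$, $\chi\in\mathcal T_J$, varies by less than $\tau_J/2$ on each member $U$.

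Take a subordinate partition of unity $(\zeta_U)$ and points $\beta_U\in G(U)$. Set $A_J:=\bigcup_UC_J(\beta_U)$ and
$$w_a(z):=\min\Big\{1,\ (r+1)\sum_{U:\ a\in C_J(\beta_U)}\zeta_U(h(e(z)))\Big\}.$$
At most $(r+1)N_J\le D_J$ of these numbers are nonzero, which is (T1).

For each $z$, some $U$ has $\zeta_U(h(e(z)))\ge1/(r+1)$. A test of level $J$ that is heavy for $g(z)$ is active for this $\beta_U$. Lemma 5.1 and $2\rho_J\le\rho_{J-1}$ now give (T2).

*Step 2: a tracker of level $j+1$ yields one of level $j\ge1$.* Let $(w_a)_{a\in A_{j+1}}$ be given. For $\chi\in\mathcal T_j$ put
$$u_\chi(z):=\min\Big\{1,\ \Big(\frac{2|\langle g(z),\chi\rangle|}{\tau_j}-1\Big)_+\Big\}.$$
This continuous function equals $1$ when $\chi$ is heavy for $g(z)$, and it vanishes unless $\chi$ is active. With the convention $\max\emptyset=0$, define the continuous functions
$$v_a(z):=w_a(z)\max\{u_\chi(z):\ \chi\in\mathcal T_j,\ \operatorname{dist}(a,\operatorname{supp}\chi)\le\rho_j\}.$$

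At most $D_{j+1}$ of the $v_a(z)$ are nonzero. By Lemma 5.1, the corresponding points $a$ lie in $N_j$ closed balls of radius $3\rho_j$.

Let $\chi\in\mathcal T_j$ be heavy for $g(z)$. Apply (T2) at level $j+1$ to the test $\chi'$ of Lemma 5.2. This gives a point $a$ with
$$v_a(z)=1,\qquad\operatorname{dist}(a,\operatorname{supp}\chi)\le\rho_j.\tag{5}$$
Since a heavy test always exists, $1\le\sum_av_a(z)\le D_{j+1}$. The probability measure
$$\nu_z:=\frac{\sum_av_a(z)\delta_a}{\sum_av_a(z)}$$
is therefore continuous in $z$.

By (3), Lemma 2 applies with $N=N_j$ and $D=D_{j+1}$. It gives a finite set $A_j$ and a continuous family $\nu'_z:=S(\nu_z)$ of probability measures on $A_j$. Each has at most $D_j$ atoms, and
$$\|\nu'_z-\nu_z\|_*\le\frac{\rho_{j-1}}{4D_{j+1}}.$$
For $b\in A_j$ put $w'_b(z):=\min\{1,\,2D_jD_{j+1}\nu'_z(\{b\})\}$. These functions satisfy (T1).

To check (T2), take $\chi$ and $a$ as in (5), and let $f:=(\rho_{j-1}/2-\operatorname{dist}(\cdot,a))_+$. This function is $1$-Lipschitz, and it is bounded by $1$ because (2) forces $\rho_0<1$. Since $\nu_z(\{a\})\ge1/D_{j+1}$,
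$$\int f\,d\nu'_z\ge\frac{\rho_{j-1}}{2D_{j+1}}-\frac{\rho_{j-1}}{4D_{j+1}}=\frac{\rho_{j-1}}{4D_{j+1}}.$$
So $\nu'_z$ gives mass at least $1/(2D_{j+1})$ to the ball of radius $\rho_{j-1}/2$ about $a$. Some atom $b$ in that ball has mass at least $1/(2D_jD_{j+1})$. Then $w'_b(z)=1$ and
$$\operatorname{dist}(b,\operatorname{supp}\chi)\le\rho_{j-1}/2+\rho_j\le\rho_{j-1}.$$

*Step 3: no tracker of level $1$ exists.* Suppose that $(w_a)_{a\in A_1}$ is one. By Lemma 5.3 and (T2), each $z\in M$ has a point $a\in A_1$ with $w_a(z)=1$ and $\operatorname{dist}(z,a)\le\rho_0+\rho_1<2\rho_0$. The open sets
$$\{z:\ w_a(z)>0,\ \operatorname{dist}(z,a)<2\rho_0\},\qquad a\in A_1,$$
therefore cover $M$. Their diameters are at most $4\rho_0$, and by (T1) their multiplicity is at most $D_1$. This contradicts (2).

Steps 1 and 2 produce a tracker of level $1$, which Step 3 excludes. Hence (1) is impossible. $\square$

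## V. Conclusion

We have studied whether the discontinuity of $\ell_p$-regularized least squares, $0<p<1$, can be removed by approximation. The findings are as follows.

1. *Finite designs.* With $d$ observations and no bound on the number of regressors, the worst-case cost of continuity is exactly $d^{1-p}$, and the Lasso attains it (Theorem 1).
2. *Right inverses.* The Bartle–Graves theorem holds for all quotient maps onto a quasi-Banach space exactly when that space is finite-dimensional (Corollary 1).
3. *Solution sets.* For some design with countably many observations and regressors, the OLS solutions in $\ell_p$ do not form an absolute retract. Admissibility and the theorems of Dugundji and Kadec thus fail already for closed subspaces of $\ell_p$ (Theorem 3 and Corollary 2).

The design in item 3 is built from Dranishnikov's compactum. We do not know whether a design that arises in applications can behave in this way. We also have not determined the cost of continuity when the number of regressors is polynomial in $d$.

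## Appendix: An Example

The following example answers a second question raised in [5].

**Example A.1 (The target $L_p$).** *Every continuous linear surjection $X:\ell_p\to L_p[0,1]$ has a continuous right inverse.*

Let $E_N$ be the space of step functions on the dyadic intervals of length $2^{-N}$. By the open mapping theorem, the normalized indicators of these intervals have preimages of quasi-norm at most a constant $C$. This gives linear right inverses $\Lambda_N:E_N\to\ell_p$ of norm at most $C$.

For $f\in L_p$, define $m_Nf\in E_N$ as follows. On each dyadic interval $I$, its value is the mean over $[1/3,2/3]$ of the quantile function of $f|_I$. The map $m_N$ is continuous. For every constant $a$, we have $|f-a|\ge|m_Nf-a|$ on at least a third of $I$. Hence
$$\|m_Nf-f\|_p^p\le4\inf_{u\in E_N}\|f-u\|_p^p .$$

The sets $O_N:=\{f:\inf_{u\in E_N}\|f-u\|_p^p<\|f\|_p^p/16\}$ are open and increasing, and they cover $L_p\setminus\{0\}$. Take a locally finite subordinate partition of unity $(\zeta_N)$. Write $\sum_NN\zeta_N(f)=k+t$, with $k$ an integer and $0\le t<1$. Then $f\in O_k$. Put $s(0):=0$ and
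$$s(f):=(1-t)\Lambda_km_kf+t\Lambda_{k+1}m_{k+1}f .$$
The map $s$ is continuous and satisfies
$$\|s(f)\|_p^p\le3C^p\|f\|_p^p,\qquad\|f-Xs(f)\|_p^p\le\tfrac12\|f\|_p^p .$$
With $T(f):=f-Xs(f)$, the series $\sum_{i\ge0}s(T^i(f))$ converges uniformly on bounded sets. Its sum is a continuous right inverse of $X$.
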